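# Monotone Barrier Families: Least-Squares Adaptive Safety and the Price of Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a nonlinear system with $p$ unknown constant parameters can be kept safe, and bounds the memory this takes. The dynamics are bounded, Lipschitz in the state and affine in the parameters. Inputs and parameters lie in compact sets, the state is measured exactly, and safety means positive clearance under all disturbances of size at most $\delta$. No matching or excitation condition is assumed.

First, the supremum of the disturbance levels that causal controllers tolerate is characterized exactly by barrier sets that grow as models are discarded. Second, one adaptation law serves every such system. If any causal controller tolerates $\delta$, then a sampled, possibly discontinuous feedback of the state and a least-squares information matrix tolerates $\delta/(6\sqrt{(p+1)\Lambda})$, where $\Lambda$ is logarithmic in the ratio of the regressor bound to $\delta$. Third, the loss can be lowered to any factor $\kappa>1$. With $H=p\log\frac{\kappa^2}{\kappa^2-1}$, this takes at most $\exp\big(O(\log(2\kappa)(H+\log\Lambda))\big)$ controller states. For $p\ge2$, a controller with continuously updated memory can require $\lfloor e^{H/4}/4\rfloor$ states, even for a five-state system.

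## 1 Introduction

Adaptive safety combines barrier functions with online estimation to enforce state constraints on a system whose model is partly unknown. The first designs, due to Taylor and Ames [1] and to Lopez, Slotine and How [2], need a barrier function for a modified system. Lopez and Slotine [3] proposed a simpler route: build one barrier function for each known model, substitute a parameter estimate, and adjust a scalar gain to absorb the adaptation transients. Later designs use modular estimators [4], least-squares error bounds [5] and backup controllers [6].

These works offer sufficient conditions. When a condition fails, one cannot tell whether the system, the certificate or the adaptation law is at fault. The system can be at fault even if every known model is safe, because a controller may have to commit before it has the relevant data (see [7] and Example 1). Two questions therefore remain. Which certainty equivalence condition describes adaptive safety exactly? How much is lost by using a finite-dimensional adaptation law in place of an arbitrary causal controller?

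Minimax theory does not settle the second question. The set of models consistent with the data is a sufficient summary of the past [8], but under amplitude-bounded disturbances these sets form an infinite-dimensional family. A quadratic data summary is sufficient for energy-type criteria [9, 10], which do not express hard constraints. Consistent model chasing [11] bounds the number of mistakes and the state excursion, given robust controllers for the individual models. The memory lower bounds for regression in [12, 13] are quadratic in the dimension.

This paper answers both questions under the assumptions of Section 2, the second up to logarithmic factors.

1. Adaptive safety is characterized by a *monotone barrier family*. The barrier is indexed by a set of models, and its inequality is imposed only on velocities that all of those models can produce (Theorem 1 and Corollary 1).
2. Least squares with a dead zone can replace the memory of any safe controller, at a loss of $6\sqrt{(p+1)\Lambda}$ in disturbance tolerance. Higher-degree versions of the law bring the loss arbitrarily close to one (Theorem 2).
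3. In the worst case, a constant loss requires a number of continuously updated states that is exponential in $p$. Among such controllers of polynomial order, least squares is optimal up to logarithmic factors (Theorem 3 and Corollary 2).

As an application, Theorem 4 shows that the model-wise barrier functions of [3] do suffice for convex parameter sets when their margin exceeds a sharp curvature threshold and the initial state has that margin for every model.

Several tools are borrowed. The feedback is the extremal aiming rule of Krasovskii and Subbotin [14]. Selective least-squares updating goes back to Fogel and Huang [15], and the determinant count used here follows online $\ell_\infty$ embeddings [16]. The tensor lift is Barvinok's device for approximating a norm by a polynomial [17]. Nearly orthogonal vectors are a standard source of streaming lower bounds [18].

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $\otimes k$ the $k$-th tensor power. The projection of a scalar $s$ onto $[a,b]$ is $[s]_a^b$. Logarithms are natural, and $C$ denotes absolute constants.

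## 2 Problem Formulation

The system is

$$\dot x=F_\theta(x,u)+d,\qquad F_\theta(x,u)\triangleq f(x,u)-\Delta(x,u)^\top\theta,\qquad |d|\le\delta, \tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb U$, unknown constant parameter $\theta\in\Theta\subset\mathbb R^p$ and unmeasured disturbance $d$. The state starts in a nonempty set $X_0$ and must stay in a set $\mathcal S_\theta$, which may depend on $\theta$. This includes unmatched parameters, uncertain input matrices and constraints of any relative degree.

**Assumption 1.** The sets $\mathbb U$ and $\Theta$ are nonempty and compact, and $\Theta$ lies in the unit ball. The maps $f$ and $\Delta$ are continuous, bounded, and Lipschitz in $x$ uniformly in $u$.

The unit ball is a normalization. If the safe sets lie in one compact set, locally Lipschitz dynamics can be cut off outside a neighborhood of it. Throughout, $\delta>0$ and

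$$\bar\Delta\triangleq\sup\|\Delta\|_F,\qquad \Lambda\triangleq\log(8+8\bar\Delta/\delta).$$

**Definition 1 (Causal Controller).** A *record* is a Lipschitz path $x:[0,T]\to\mathbb R^n$ with $T\ge0$. A *causal controller* assigns an element of $\mathbb U$ to each record. Along a record, $u(t)$ is the value assigned to $x|_{[0,t]}$, and $t\mapsto u(t)$ is required to be right-continuous.

Such a controller may use unlimited memory, switching and probing.

**Definition 2 (Safety).** Given a controller, a record is *$\delta$-admissible for $\theta$* if $x(0)\in X_0$ and $|\dot x-F_\theta(x,u)|\le\delta$ almost everywhere. The controller is *$\delta$-safe* if there is $\varepsilon>0$ such that, for every $\theta\in\Theta$, all such records stay at distance at least $\varepsilon$ from $\mathbb R^n\setminus\mathcal S_\theta$.

**Definition 3 (Order).** A controller has *order $q$* if it has a memory $z$ in a subset of $\mathbb R^q$, with a fixed initial value, and takes one of two forms.

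- *Continuous time:* $\dot z=\Phi(t,z,x,\dot x)$ and $u=\pi(t,z,x)$, with $\Phi,\pi$ locally Lipschitz and no finite escape in closed loop.
- *Sampled:* for a period $\tau\le1$ and $x_j\triangleq x(j\tau)$, the input on $[j\tau,(j+1)\tau)$ is $u_j=\pi_j(z_j,x_j)$, and
$$z_{j+1}=\Phi_j\big(z_j,x_j,x_{j+1},f(x_j,u_j),\Delta(x_j,u_j)\big).$$
Here $\Phi_j$ is continuous and $\pi_j$ is arbitrary.

Continuity of the update is what makes order meaningful. Without it, one real number could encode all past samples.

## 3 Background: Adaptive Safety

The following is the tightened barrier condition of [3], written for (1).

**Definition 4 (Unmatched Control Barrier Function [3]).** A continuously differentiable function $(x,\theta)\mapsto h_\theta(x)$ is an *unmatched control barrier function* (uCBF) with margin $m>0$ if, for some extended class $\mathcal K_\infty$ function $\alpha$,

$$\max_{u\in\mathbb U}\ \nabla_xh_\theta(x)^\top F_\theta(x,u)\ \ge\ -\alpha\big(h_\theta(x)-m\big) \tag{2}$$

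whenever $\theta\in\Theta$ and $h_\theta(x)\ge0$.

Theorem 2 of [3] asserts that, for $d=0$, an adaptation law with $p+1$ states then maintains $h_{\hat\theta}(x)\ge0$. The margin there is inversely proportional to the adaptation gain, so it can be arbitrarily small. The next example shows that a further hypothesis is needed, whatever the law.

**Example 1.** Let $\Theta=\mathbb U=[-1,1]$, and let $g_+$ and $g_-$ be the positive and negative parts of $g(c)=\sin c+\cos c$. Starting at the origin, consider

$$\dot c=1,\qquad \dot r=-r+g_+(c)u-g_-(c)\theta,\qquad h_\theta=m-\tfrac K2(r-\theta\sin c)^2,$$

where $K>0$. The drift $-r$ may be truncated for large $|r|$. The error $e=r-\theta\sin c$ obeys $\dot e=-e+g_+(c)(u-\theta)$. With $u=\theta$ one gets $\dot h_\theta=2(m-h_\theta)$, so (2) holds. Also $h_\theta=m$ initially for every $\theta$.

The record does not depend on $\theta$ until $t=3\pi/4$. At that time $|e|\ge1/\sqrt2$ for one of $\theta=\pm1$. The input has no effect on $[3\pi/4,\pi]$, so $|r(\pi)|\ge\exp(-\pi/4)/\sqrt2$. If $m\le K/20$, then $h_{\hat\theta}(x(\pi))<0$ for every value of $\hat\theta$.

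## 4 Main Results

### 4.1 Overview

We first define a barrier condition and prove that it is necessary. We then give an adaptation law that makes it sufficient, and finally bound the order of any competing controller from below.

Let $\mathcal E$ be the collection of nonempty intersections of $\Theta$ with closed convex sets. For $E\in\mathcal E$, the *common velocities* are

$$\mathcal V_E(x,u)\triangleq\{v\in\mathbb R^n:\ |v-F_\theta(x,u)|<\delta\ \text{ for all }\theta\in E\}.$$

A vector $\nu$ is *normal* to a closed set $\mathcal C$ at $\xi\in\mathcal C$ if $\xi$ is a nearest point of $\mathcal C$ to $\xi+\nu$.

**Definition 5 (Monotone Barrier Family).** Closed sets $\mathcal C_E\subset\mathbb R^n$, $E\in\mathcal E$, form a *monotone barrier family at level $\delta$* if:

- **(B1)** $X_0\subset\mathcal C_\Theta$, and $\mathcal C_E\subset\mathcal C_{E'}$ whenever $E'\subset E$.
- **(B2)** There is $\varepsilon>0$ such that $\operatorname{dist}(\mathcal C_E,\mathbb R^n\setminus\mathcal S_\theta)\ge\varepsilon$ for all $E$ and all $\theta\in E$.
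- **(B3)** If $\nu$ is normal to $\mathcal C_E$ at $\xi$, there is $u\in\mathbb U$ with $\nu^\top v\le0$ for all $v\in\mathcal V_E(\xi,u)$.

*Remark 1.* A robust barrier condition covers the union of the models' velocities, whereas (B3) covers their intersection. In particular, (B3) holds as soon as

$$\nu^\top F_{\hat\theta}(\xi,u)+\delta|\nu|\le0\quad\text{for one }\hat\theta\in E. \tag{3}$$

This is a certainty equivalence condition on the unmodified dynamics. Condition (B3) also holds if some input makes $\mathcal V_E$ empty, which corresponds to an experiment that must discard a model. No term for adaptation transients appears, because by (B1) learning can only enlarge the barrier set.

### 4.2 Necessity of Monotone Barriers

**Theorem 1.** *Under Assumption 1, if a $\delta$-safe causal controller exists, then so does a monotone barrier family at level $\delta$.*

*Proof.* Fix the controller. Let $\mathcal C_E$ be the closure of the set of endpoints of records that are $\delta$-admissible for every $\theta\in E$ simultaneously. Records of length zero give $X_0\subset\mathcal C_\Theta$. Monotonicity is immediate, and (B2) follows from Definition 2.

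Suppose (B3) fails at $(E,\xi,\nu)$. Then each $u\in\mathbb U$ has a velocity $v\in\mathcal V_E(\xi,u)$ with $\nu^\top v>0$. Since $E$ is compact, $v$ remains a common velocity for nearby states and inputs. Compactness of $\mathbb U$ gives a finite relatively open cover $\{U_i\}$ of $\mathbb U$, velocities $v_i$, and constants $r,b,V>0$ such that

$$\nu^\top v_i\ge b,\qquad |v_i|\le V,\qquad v_i\in\mathcal V_E(x,u)\ \text{ for }|x-\xi|<r,\ u\in U_i .$$

Fix $0<s\le r/(2V)$. Take a record on $[0,T]$ that is admissible for all $\theta\in E$ and ends at $\xi'$, where $|\xi'-\xi|<r/2$. Consider its extensions to intervals $[0,T']$, with $T'\le T+s$, that remain admissible for all $\theta\in E$ and have velocity in $\{v_i\}$ almost everywhere after $T$. Each chain of such extensions has an upper bound, obtained by taking the union and adding its endpoint. By Zorn's lemma there is a maximal extension.

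This extension has $T'=T+s$. Otherwise, choose $i$ with $u(T')\in U_i$ and continue with velocity $v_i$. Right-continuity keeps the input in $U_i$ for a positive time, and the state stays within $r$ of $\xi$. This gives a longer admissible extension.

The endpoint $\xi''\in\mathcal C_E$ therefore satisfies $\nu^\top(\xi''-\xi')\ge bs$ and $|\xi''-\xi'|\le Vs$. Letting $\xi'\to\xi$ and passing to a subsequence gives a point $\xi''\in\mathcal C_E$ satisfying the same inequalities with $\xi$ in place of $\xi'$. Normality gives $|\xi+\nu-\xi''|\ge|\nu|$, and hence

$$2bs\le2\nu^\top(\xi''-\xi)\le|\xi''-\xi|^2\le V^2s^2 .$$

This is false for small $s$. ∎

### 4.3 Least-Squares Adaptive Safety

Fix a degree $k\ge1$ and let $\psi(\theta)\triangleq(1,\theta)^{\otimes k}$. Let $\mathcal W$ be the linear span of $\psi(\Theta)$, and put

$$D\triangleq\dim\mathcal W\le\binom{p+k}{k}.$$

From successive state samples form

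$$v_j=\frac{x_{j+1}-x_j}{\tau},\qquad Z_j=\big[\,v_j-f(x_j,u_j)\quad \Delta(x_j,u_j)^\top\big].$$

Let $Q_j$ be the quadratic form $\delta^{-2k}(Z_j^\top Z_j)^{\otimes k}$ restricted to $\mathcal W$, written as a $D\times D$ matrix in an orthonormal basis. It is positive semidefinite, and for $\theta\in\Theta$,

$$\psi(\theta)^\top Q_j\psi(\theta)=\big(|v_j-F_\theta(x_j,u_j)|/\delta\big)^{2k}. \tag{4}$$

The *adaptation law of degree $k$* is

$$G_{j+1}=G_j+\gamma_jQ_j,\qquad \gamma_j=\big[\operatorname{tr}(G_j^{-1}Q_j)-1\big]_0^1,\qquad G_0=2^{-k-3}I. \tag{5}$$

It has order $D(D+1)/2$. The models it retains are

$$E_j\triangleq\{\theta\in\Theta:\ \psi(\theta)^\top G_j\psi(\theta)\le\tfrac14\}.$$

For $k=1$, (5) is weighted least squares in information form, with a dead zone, and $E_j$ is the intersection of $\Theta$ with an ellipsoid. The law does not involve the safe sets or the barrier family.

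The *safety feedback* takes a nearest point $\xi_j$ of $\mathcal C_{E_j}$ to $x_j$ and applies an input given by (B3) for $\nu_j=x_j-\xi_j$. If $E_j$ is empty, it applies an arbitrary input.

**Theorem 2.** *Let Assumption 1 hold, and let a monotone barrier family at level $\delta$ be given. For all sufficiently small $\tau$, the safety feedback with the adaptation law (5) is $(\delta/\kappa_k)$-safe, where*

$$\kappa_k\triangleq(36\,kD\Lambda)^{1/(2k)} .$$

*The matrices $G_j$ are uniformly bounded along all $(\delta/\kappa_k)$-admissible records.*

*Proof.* Let $L>0$ be a Lipschitz constant in $x$ for all $F_\theta$, and set

$$M=\sup|F_\theta|+\delta,\qquad B=4kD\Lambda,\qquad \sigma=\tfrac13\big(1-2^{-1/(2k)}\big)\delta .$$

Since $\kappa_k^{2k}=9B$, every sufficiently small $\tau\le1$ satisfies

$$\frac{\delta}{\kappa_k}+LM\tau\le\frac{\delta}{(8B)^{1/(2k)}},\qquad \frac{M^2\tau}{2\sigma}+(B+2)M\tau\le\min\Big\{\frac\sigma L,\frac\varepsilon2\Big\}. \tag{6}$$

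Fix a record that is $(\delta/\kappa_k)$-admissible for the true parameter $\theta$. Its speed is at most $M$. Averaging (1) over a sampling interval gives

$$|v_j-F_\theta(x_j,u_j)|\le\delta/\kappa_k+LM\tau\le\delta\,(8B)^{-1/(2k)}. \tag{7}$$

*Step 1: the total weight is at most $B$.* By (7), the first column of $Z_j$ has norm at most $\bar\Delta+\delta$. Thus

$$\operatorname{tr}Q_j\le(\|Z_j\|_F/\delta)^{2k}\le2^k(1+\bar\Delta/\delta)^{2k}.$$

Write $\omega_j=\operatorname{tr}(G_j^{-1}Q_j)$ and $\ell_j=\log(\det G_j/\det G_0)$. If $\gamma_j>0$, then $\omega_j\ge1+\gamma_j$. Using $e^\gamma\le1+\gamma+\gamma^2$ on $[0,1]$,

$$\ell_{j+1}-\ell_j\ge\log(1+\gamma_j\omega_j)\ge\gamma_j .$$

Hence $\sum_{i<j}\gamma_i\le\ell_j$. Put $A=8(2+2\bar\Delta/\delta)^{2k}$ and $y=\ell_j/D$. The arithmetic-geometric mean inequality for the eigenvalues of $2^{k+3}G_j$ gives

$$y\le\log(1+Ay)\le\log A+\log(1+y)\le\log A+\tfrac12(1+y).$$

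So $y\le2\log A+1\le4k\Lambda$, and therefore

$$\sum_j\gamma_j\le B. \tag{8}$$

This also bounds $G_j$.

*Step 2: the true model is retained.* Since $|\psi(\theta)|^2\le2^k$, equations (4), (7) and (8) yield

$$\psi(\theta)^\top G_j\psi(\theta)\le\tfrac18+B\cdot\tfrac1{8B}=\tfrac14 .$$

Thus $\theta\in E_j$. On $\Theta$, the function defining $E_j$ is a nonnegative combination of $(1+|\cdot|^2)^k$ and the convex functions in (4), so $E_j\in\mathcal E$. Also $E_{j+1}\subset E_j$, and (B1) gives $\mathcal C_{E_j}\subset\mathcal C_{E_{j+1}}$.

*Step 3: the state stays near the barrier set.* Let $\rho_j=|\nu_j|$, so $\rho_0=0$. Since $\xi_j\in\mathcal C_{E_{j+1}}$,

$$\rho_{j+1}\le|\nu_j+\tau v_j|\le\rho_j+M\tau. \tag{9}$$

Suppose that $\gamma_j<1$ and $M^2\tau/(2\sigma)\le\rho_j\le\sigma/L$. Then $\omega_j<2$, so each $\theta'\in E_j$ satisfies

$$\psi(\theta')^\top Q_j\psi(\theta')\le\omega_j\,\psi(\theta')^\top G_j\psi(\theta')\le\tfrac12 .$$

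By (4), $|v_j-F_{\theta'}(x_j,u_j)|\le\delta-3\sigma$. Replacing $x_j$ by $\xi_j$ adds at most $\sigma$. It follows that

$$v_j+\sigma\nu_j/\rho_j\in\mathcal V_{E_j}(\xi_j,u_j).$$

Condition (B3) now gives $\nu_j^\top v_j\le-\sigma\rho_j$, and so

$$\rho_{j+1}^2\le\rho_j^2-2\sigma\tau\rho_j+M^2\tau^2\le\rho_j^2. \tag{10}$$

Let $n_j$ count the indices $i<j$ with $\gamma_i=1$. By (8), $n_j\le B$. We claim that

$$\rho_j\le\frac{M^2\tau}{2\sigma}+(1+n_j)M\tau .$$

Assume this at index $j$. Then $\rho_j\le\sigma/L$ by (6). If $\gamma_j=1$ or $\rho_j<M^2\tau/(2\sigma)$, the claim at $j+1$ follows from (9). Otherwise it follows from (10).

Throughout the $j$-th interval we therefore have $|x(t)-\xi_j|\le\rho_j+M\tau\le\varepsilon/2$. Since $\theta\in E_j$, (B2) leaves a clearance of at least $\varepsilon/2$. ∎

*Remark 2.* When $x_j\in\mathcal C_{E_j}$, the normal is zero and the proof allows every input. The feedback can thus filter any tracking controller, overriding it only when the sampled state is outside the current barrier set.

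**Corollary 1.** *Under Assumption 1:*

1. *The supremum of the levels $\delta$ that admit a $\delta$-safe causal controller equals the supremum of the levels that admit a monotone barrier family.*
2. *If any causal controller is $\delta$-safe, then a sampled feedback of $x_j$ and the least-squares matrix $G_j$, of order at most $(p+1)(p+2)/2$, is $\delta/(6\sqrt{(p+1)\Lambda})$-safe.*

*Proof.* Combine Theorems 1 and 2. For the first claim, $D\le(k+1)^p$ implies $\kappa_k\to1$. For the second, take $k=1$. ∎

### 4.4 The Price of Finite Memory

The loss of order $\sqrt p$ in Corollary 1 cannot be removed by a better adaptation law of similar size. For $\kappa>1$ define

$$H\triangleq p\log\frac{\kappa^2}{\kappa^2-1}\ \ge\ \frac p{\kappa^2}.$$

**Theorem 3.** *Let $p\ge2$ and $\kappa>1$, and suppose $N\triangleq\lfloor e^{H/4}/4\rfloor\ge1$. There are a level $\delta>0$ and a five-state, control-affine system satisfying Assumption 1 for which some causal controller is $\delta$-safe, but no controller of order less than $N$ is $(\delta/\kappa)$-safe. Its regressor is independent of $u$, its safe set is independent of $\theta$, and $\Lambda\le H+\log p+C$.*

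The system runs $N$ rounds. In each round it displays at least one of two weak regressors, as selected by the disturbance. It then names a round. The controller must recall a regressor displayed in that round and compensate for it in advance.

*Proof.* *Construction.* Let $\Theta$ be the unit ball, and set

$$\eta=\frac{1-\kappa^{-2}}{2p},\qquad \mu=\frac1{(1+\eta)\kappa}.$$

Lemma 1 in the Appendix gives $2N$ unit vectors $\phi_{i,s}$, with $1\le i\le N$ and $s\in\{0,1\}$, whose pairwise inner products are at most $\mu$ in absolute value. Put $\delta=c_0\eta/N$ for a small absolute constant $c_0>0$. Choose $R$ with $2Ne^{-R}\le\delta/\kappa$.

The state is $x=(c,\zeta,y,r_0,r_1)$, with $X_0=\{0\}$. The input is $(u_0,u_1,u_2)\in[-2,2]^3$. Let $\beta(t)=[2-4|t|]_0^1$, and define

$$\beta_l=\beta(c-l),\qquad \chi_l=\tfrac43\beta_l,\qquad \lambda_s(\zeta)=[2+2(2s-1)\zeta]_0^1 .$$

The pulse $\chi_l$ has unit integral in $c$ and is supported on *window $l$*, where $|c-l|\le\frac12$. With $T=5N$, the dynamics before adding $d$ are

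$$\begin{aligned}
\dot c&=1,\\
\dot\zeta&=R\Big(\chi_{T+4}+\sum_{i}(\chi_{5i-3}-\chi_{5i})\Big)[\zeta]_{-N}^{N},\\
\dot y&=\chi_{T+5}\,u_2-2\delta\sum_{i,s}\beta_{5i-2+s}\,\lambda_s(\zeta)\,\phi_{i,s}^\top\theta,\\
\dot r_s&=\chi_{T+5}\,u_s-\chi_{T+6}\sum_i\beta(\zeta-i)\,\phi_{i,s}^\top\theta,\qquad s=0,1 .
\end{aligned}$$

A state is unsafe exactly when $c\in[T+7,T+8]$ and, for some $s\in\{0,1\}$,

$$(2s-1)y\ge0\quad\text{and}\quad|r_s|\ge\tfrac12+\tfrac\eta4. \tag{11}$$

Assumption 1 holds and $\bar\Delta\le2$. Hence $\Lambda\le\log(N/\eta)+C\le H+\log p+C$.

*A $\delta$-safe controller.* During windows $5i-2$ and $5i-1$, only the disturbance moves $\zeta$, and it does so by at most $3\delta\le\frac12$. There is thus a side $s_i$ with $\lambda_{s_i}(\zeta)=1$ throughout both windows. On the plateau of $\beta_{5i-2+s_i}$,

$$|\dot y+2\delta\,\phi_{i,s_i}^\top\theta|\le\delta .$$

The mean $b_i$ of $-\dot y/(2\delta)$ on that plateau satisfies $|b_i-\phi_{i,s_i}^\top\theta|\le\frac12$. The controller stores all pairs $(s_i,b_i)$.

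It applies $u=0$ until $c$ reaches $T+\frac92$. Let $\zeta^*$ be the value of $\zeta$ at that time, let $i\in\{1,\dots,N\}$ be nearest to $\zeta^*$, and put $s=s_i$. From then on it applies

$$u_s=\beta(\zeta^*-i)\,b_i,\qquad u_{1-s}=0,\qquad u_2=2s-1 .$$

On records where these instructions do not define an element of $\mathbb U$, it applies zero.

Each pulse has time integral $1+O(\delta)$, and $\zeta=\zeta^*+O(\delta)$ in window $T+6$. The sum over $i$ in $\dot r_s$ is $4$-Lipschitz in $\zeta$ and equals $\beta(\zeta^*-i)\phi_{i,s}^\top\theta$ at $\zeta^*$. Disturbances and weak regressors contribute $O(N\delta)$ to $y$ and $r_s$ before $c$ reaches $T+\frac{17}2$. So, for $c\in[T+\frac{13}2,T+\frac{17}2]$,

$$y=2s-1+O(N\delta),\qquad r_s=\beta(\zeta^*-i)\big(b_i-\phi_{i,s}^\top\theta\big)+O(N\delta),$$

with absolute implied constants. For small $c_0$ this gives $(2s-1)y\ge\frac12$ and $|r_s|\le\frac12+\frac\eta8$. The controller has clearance $\eta/8$.

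*Failure below order $N$.* Fix a controller of order $q<N$. For $a\in[-1,1]^N$, run the system with $\theta=0$ and a disturbance acting only on $\zeta$, as follows.

- In window $5i-4$, a constant disturbance moves $\zeta$ to $e^{-R}a_i$.
- In the next four windows $d=0$. The dynamics amplify $\zeta$ to $a_i$, hold it there for two windows, and return it to $e^{-R}a_i$.
- In window $T+1$, a constant disturbance returns $\zeta$ to zero. In window $T+2$, $d=0$.

These disturbances have size at most $2e^{-R}\le\delta/\kappa$. Choose a time $t^*$ in window $T+2$, taking a sampling instant if the controller is sampled. Then $x(t^*)=(t^*,0,0,0,0)$ for every $a$.

Up to $t^*$, neither $f$ nor $\Delta$ depends on the input. The record and its derivative depend continuously on $a$ in the essential supremum norm. By Definition 3, the map $a\mapsto z(t^*)$ is therefore continuous.

The Borsuk–Ulam theorem [19] states that a continuous map from $S^{N-1}$ to $\mathbb R^q$, with $q<N$, identifies two antipodal points. Apply it to the boundary of the cube. It gives $a$ and $-a$ that lead to the same memory $z(t^*)$, with $|a_i|=1$ for some $i$.

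Continue both runs by moving $\zeta$ to $e^{-R}i$ with a constant disturbance in window $T+3$, and take $d=0$ afterwards. Window $T+4$ amplifies $\zeta$ to $i$. The two runs agree from $t^*$ onward, so they have the same values $(y^*,r_0^*,r_1^*)$ at the end of window $T+5$.

Choose $s$ with $(2s-1)y^*\ge0$. In one of the two runs, $\zeta=1-2s$ during the displays of round $i$, so that $\lambda_s(\zeta)=0$ there. That run never displays $\phi_{i,s}$. Now take

$$\theta=\pm\tfrac{1+\eta}2\,\phi_{i,s}\in\Theta .$$

For either sign, the parameter's contribution to $\dot y$ along that run has size at most $(1+\eta)\mu\delta=\delta/\kappa$. A disturbance can cancel it. This disturbance acts in different windows from the one on $\zeta$. Hence the record through window $T+5$ is $(\delta/\kappa)$-admissible for both signs.

Choose the sign for which $|r_s^*-\phi_{i,s}^\top\theta|\ge\frac{1+\eta}2$. The input has no further effect. At $c=T+7$ we have $y=y^*$ and $r_s=r_s^*-\phi_{i,s}^\top\theta$, which satisfies (11). ∎

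*Remark 3.* The same system defeats a deterministic digital controller that retains fewer than $N$ bits at time $t^*$. Two vertices of the cube then give the same memory, and the argument applies to a coordinate in which they differ.

**Corollary 2.** *Let $p\ge2$ and $\kappa>1$. For every system satisfying Assumption 1 that has a $\delta$-safe causal controller, there is a $(\delta/\kappa)$-safe controller whose order $q$ satisfies*

$$\log q\le C\log(2\kappa)\,(H+\log\Lambda).$$

*For some such systems, every $(\delta/\kappa)$-safe controller of finite order has $q\ge\lfloor e^{H/4}/4\rfloor$.*

*Proof.* The upper bound follows from Theorems 1 and 2 with the degree given by Lemma 2 in the Appendix. The lower bound is Theorem 3, and is trivial if the floor is zero. ∎

Three regimes are worth stating separately.

- **Constant loss.** For fixed $\kappa>1$, over systems with $\log\Lambda\le p$, the worst-case order is $e^{\Theta(p)}$ as $p\to\infty$.
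- **Polynomial order.** Given $q$, choose $\kappa$ so that $H=4\log(4q+4)$. Theorem 3 forces a loss of at least $\frac12\sqrt{p/\log(4q+4)}$. If $q$ is polynomial in $p$, that system has $\Lambda=O(\log p)$. On systems with such $\Lambda$, least squares is therefore within a factor $O(\log p)$ of the best worst-case guarantee.
- **No loss.** Since $H\to\infty$ as $\kappa\to1$, no order depending only on $p$ is lossless, even for five states and two parameters.

## 5 Extension: Adaptive Safety from Model-Wise Barrier Functions

The family in Theorem 1 is built from an existing controller. This section builds one directly from the known-model certificates of [3]. The estimate used is the least favorable retained model, after a quadratic correction.

**Theorem 4.** *Let Assumption 1 hold with $\Theta$ convex, and let $h_\theta$ be a uCBF with margin $m$. Suppose that:*

1. *For each $\theta\in\Theta$, the set $\{h_\theta\ge0\}$ lies in $\mathcal S_\theta$, and $|\nabla_xh_\theta|\le\bar h$ on it, where $\bar h>0$.*
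2. *$h_\theta(x)\ge m$ for all $x\in X_0$ and $\theta\in\Theta$.*
3. *For some $K\ge0$, the function $\theta\mapsto h_\theta(x)+\frac K2|\theta|^2$ is convex on $\Theta$ for every $x$.*

*If $m>K/2$, then a monotone barrier family exists at every level $0<\delta<-\alpha(K/2-m)/\bar h$. Consequently, Theorem 2 gives a safe least-squares controller.*

*Proof.* By continuity of $\alpha$, choose $K'>K$ and $b\in(K'/2,m)$ with $\delta\bar h\le-\alpha(b-m)$. Define

$$h_E(x)=\min_{\theta\in E}\Big\{h_\theta(x)+\tfrac{K'}2|\theta|^2\Big\},\qquad \mathcal C_E=\{x:h_E(x)\ge b\}.$$

Condition (B1) is immediate. On $\mathcal C_E$ we have $h_\theta\ge b-K'/2>0$ for each $\theta\in E$. So (B2) holds with $\varepsilon=(b-K'/2)/\bar h$.

The set $E$ is convex and compact, and the minimized function is strictly convex. The minimizer $\hat\theta$ is therefore unique. By Danskin's theorem [20], a minimum over a compact set with a unique minimizer and a jointly continuous $x$-gradient is continuously differentiable, and here

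$$\nabla h_E(x)=\nabla_xh_{\hat\theta}(x).$$

Let $\nu\ne0$ be normal to $\mathcal C_E$ at $\xi$. Then $h_E(\xi)=b$, so $0<h_{\hat\theta}(\xi)\le b$. By (2), some input satisfies

$$\nabla h_E(\xi)^\top F_{\hat\theta}(\xi,u)\ge-\alpha(b-m)\ge\delta\bar h>0 .$$

In particular $\nabla h_E(\xi)\ne0$, so $\nu$ is a positive multiple of $-\nabla h_E(\xi)$. Since $|\nabla h_E(\xi)|\le\bar h$, inequality (3) holds, and this proves (B3). ∎

*Remark 4.* The threshold $K/2$ does not depend on $p$, and it vanishes when $h_\theta$ is convex in $\theta$. It cannot be lowered. Take $\mathcal S_\theta=\{h_\theta\ge0\}$ in Example 1. At $t=\pi/2$ the record is still independent of $\theta$, so $h_\theta\le m-K/2$ for one of $\theta=\pm1$.

## 6 Concluding Remarks

Barrier sets that are indexed by sets of models, and that grow with learning, describe adaptive safety exactly for the class (1). Adaptation can then be designed separately from the constraint. Least squares gives a positive disturbance tolerance whenever any causal controller does. Recovering a constant fraction of the optimal tolerance costs exponentially many states in the worst case.

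The results concern existence and memory, and do not give an efficient way to compute a barrier family. They also assume constant parameters and exact state samples. It remains open whether the factor $\log(2\kappa)$ and the dependence on $\Lambda$ can be removed from Corollary 2.

## 7 Appendix

**Lemma 1.** *With $N$, $\eta$ and $\mu$ as in Theorem 3 and its proof, there are $2N$ unit vectors in $\mathbb R^p$ whose pairwise inner products are at most $\mu$ in absolute value.*

*Proof.* For a unit vector $\phi$, the convex hull of the cap $\{w:|w|=1,\ w^\top\phi\ge\mu\}$ lies in a half-ball of radius $\sqrt{1-\mu^2}$ with the same base. Surface area is monotone under inclusion of convex bodies. The two caps $|w^\top\phi|\ge\mu$ thus cover at most a fraction $(1-\mu^2)^{(p-1)/2}$ of the sphere. Greedy selection gives at least $(1-\mu^2)^{-(p-1)/2}$ vectors.

Since $\mu^2\ge\kappa^{-2}-2\eta$, we have $1-\mu^2\le(1-\kappa^{-2})(1+1/p)$. The number of vectors is therefore at least

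$$e^{-1/2}e^{H(p-1)/(2p)}\ge\tfrac12e^{H/4}\ge2N. \qquad ∎$$

**Lemma 2.** *For every $\kappa>1$ there is a degree $k$ with $\kappa_k\le\kappa$ and*

$$\log\frac{D(D+1)}2\le C\log(2\kappa)\,(H+\log\Lambda).$$

*Proof.* Put $s=2/(1+\kappa^2)$ and $a=\log(s\kappa^2)$. Then

$$a\ge\tfrac12(1-\kappa^{-2})\ge\tfrac12e^{-H},\qquad (1-s)^{-p}=\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)^p\le e^{2H}.$$

The binomial theorem gives $\binom{p+k}ks^k(1-s)^p\le1$, so $D\kappa^{-2k}\le e^{2H-ak}$. Also $k\le(2/a)e^{ak/2}\le4e^{H+ak/2}$. Therefore

$$(\kappa_k/\kappa)^{2k}=36kD\Lambda\,\kappa^{-2k}\le144\Lambda\,e^{3H-ak/2}.$$

This is at most one for $k=\lceil(2/a)(3H+\log(144\Lambda))\rceil$.

For this $k$ we have $D\le\kappa^{2k}$, so the logarithm of the order is at most $4k\log\kappa$. The claim follows from

$$\frac{\log\kappa}{a}\le\frac{2\log\kappa}{1-\kappa^{-2}}\le1+2\log\kappa$$

and $\log\Lambda\ge\log\log8>0$. ∎
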